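# A UNIVERSAL MANGASARIAN–FROMOVITZ CONSTRAINT QUALIFICATION FOR THE HOMOTOPICAL STABILITY OF FEASIBLE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider constraints $F(x)\in C$, where $C\subset\mathbb R^m$ is an arbitrary closed set, and we attach a cone-valued mapping to $C$. We prove that the corresponding generalized Mangasarian–Fromovitz constraint qualification holds at a feasible point if and only if the feasible set is homotopically stable there. This means that nearby feasible points can be carried along continuously under $\mathcal C^1$-perturbations of $F$. The corresponding Fritz John points are exactly the points at which a lower level set is not stable in this sense, and this property determines the mapping. For semialgebraic $C$ we compute the mapping from a stratification, and we show that the feasible set is homotopically stable at every local minimizer that is strongly stable with respect to it. For finite unions of polyhedra we obtain a combinatorial formula and show that homotopical stability is algorithmically undecidable. Finally, we construct a finite union of polytopes for which no cone-valued mapping characterizes stability up to homeomorphism.

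**Key words.** generalized constraint qualifications, stability of the feasible set, strong stability, weak slope, stratified Morse theory, disjunctive constraints

**MSC codes.** 90C31, 49K40, 90C33, 58E05

## 1. Introduction

The subject of this paper is the optimization problem

$$P=(f,F):\qquad \min f(x)\quad\text{s.t.}\quad x\in M[F]=\{x\in\mathbb R^n\mid F(x)\in C\},\tag{1.1}$$

where $f\in\mathcal C^2(\mathbb R^n,\mathbb R)$, $F\in\mathcal C^2(\mathbb R^n,\mathbb R^m)$, and $C\subset\mathbb R^m$ is nonempty and closed. Günzel, Hernández Escobar, and Rückmann [9] encode a stationarity concept by a cone-valued mapping $\Theta:\mathbb R^m\rightrightarrows\mathbb R^m$. Each such mapping comes with a generalized Mangasarian–Fromovitz constraint qualification (GMFCQ),

$$\ker DF(x)^t\cap\Theta(F(x))\subset\{0\}.\tag{1.2}$$

They observe that Morse theory and the stability of feasible sets call for mappings larger than the limiting normal cone, and they regard their framework as a first step toward relating the different stability concepts. This raises the question of which $\Theta$ belongs to a given set $C$, and whether a suitable one always exists.

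*Example* 1.1. For a standard nonlinear program, $C=\{0\}\times\mathbb R^k_+$. If $\Theta$ is the negative normal cone, then (1.2) is the classical MFCQ. By a theorem of Guddat, Jongen, and Rückmann [8], a compact feasible set keeps its homeomorphism type under all small $\mathcal C^1$-perturbations exactly when MFCQ holds at each of its points.

For nonconvex $C$ the question has been treated one class at a time. The stationarity concept that governs the topology of lower level sets is known for complementarity [13], vanishing [6], switching [23], orthogonality type [20], and disjunctive constraints [15]; see [24] for a comparison. The stability of the feasible set under complementarity constraints is studied in [14]. For general closed sets, (1.2) with the limiting normal cone characterizes metric regularity [22, Chapter 9], which does not control the topology of $M[F]$.

We define a mapping $\Theta_C$ for every closed set $C$. A vector $\theta$ belongs to $\Theta_C(y)$ if the function $\langle\theta,\cdot\rangle$ cannot be decreased at a linear rate by a continuous deformation of $C$ near $y$. We call $M[\bar F]$ *homotopically stable* at $\bar x$ if feasible points near $\bar x$ can be transported continuously between any two $\mathcal C^1$-small perturbations of $\bar F$. No rate is required. Our results fall into three groups.

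- **Arbitrary closed sets.** GMFCQ with respect to $\Theta_C$ is equivalent to homotopical stability, and the transport can then be chosen with a Lipschitz-type estimate (Theorem 3.6). Moreover, $\Theta_C$ is the only cone-valued mapping on $C$ whose Fritz John points are always the points where a lower level set is not homotopically stable (Theorem 3.8).
- **Semialgebraic sets.** The graph of $\Theta_C$ is semialgebraic and can be read off from a Whitney stratification (Theorem 4.3). Under a condition on Euler characteristics, which holds for the standard classes in Example 6.2, GMFCQ on a compact feasible set is equivalent to the invariance of its homotopy type (Theorem 4.5). For every closed semialgebraic $C$, strong stability of a local minimizer with respect to $\Theta_C$ forces homotopical stability of the feasible set at that point (Theorem 5.1).
- **Finite unions of polyhedra.** One combinatorial formula yields the stationarity concepts listed above (Corollary 6.1). However, no algorithm decides homotopical stability for all such sets (Corollary 6.4). For one of them, no cone-valued mapping characterizes stability up to homeomorphism (Theorem 6.5). Thus the theorem of [8] does not extend literally to all constraint sets.

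In the language of [4, 5, 12, 17], $\theta\in\Theta_C(y)$ says that the *weak slope* of $\langle\theta,\cdot\rangle$ on $C$ vanishes at $y$. We borrow from these papers the technique of composing local deformations. Notions of criticality for simple classes of functions are compared in [11]. A cohomological counterpart of $\Theta_C$ is the microsupport of the constant sheaf on $C$, due to Kashiwara and Schapira [16]; see also [27]. Their theory of noncharacteristic mappings gives a cohomological version of the sufficiency of GMFCQ, and the sweeping hypersurfaces in Lemmas 3.5 and 4.2 are modeled on their arguments. Here we need actual continuous mappings with linear estimates, and we prove necessity as well. Section 4 relies on stratified Morse theory [7].

Section 2 collects notation and cited results. Section 3 treats arbitrary closed sets and section 4 semialgebraic ones. Sections 5 and 6 contain the applications to strongly stable local minimizers and to disjunctive constraints.

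## 2. Notation and auxiliary results

We write $B(x,r)$ for the closed Euclidean ball, $\operatorname{bd}$ for the boundary, $DF$ for the Jacobian, and $\nabla g=(Dg)^t$. For compact $V\subset\mathbb R^n$ and $k=1,2$, let $\|F\|_k^V$ be the largest norm attained on $V$ by $F$ and its derivatives up to order $k$. A set-valued mapping is *outer semicontinuous* (osc) if its graph is closed, and $N_C$ is the limiting normal cone. The symbol $\simeq$ denotes homotopy equivalence and $\chi$ the Euler characteristic. The empty set is not contractible, and $\chi(\emptyset)=0$.

DEFINITION 2.1 (see [9, 18]). *Let $\Theta$ be a cone-valued mapping with domain $C$.*

(i) *A point $x\in M[F]$ is a Fritz John point for $P$ if $\theta_0Df(x)=\theta^tDF(x)$ for some nonzero $(\theta_0,\theta)\in\mathbb R_+\times\Theta(F(x))$. It is stationary if one can take $\theta_0=1$.*

(ii) *A stationary point $\bar x$ for $\bar P$ is strongly stable if there is $\bar\delta>0$ with the following property. For each $\delta\in(0,\bar\delta]$, every $P$ sufficiently close to $\bar P$ in $\|\cdot\|_2^{B(\bar x,\bar\delta)}$ has exactly one stationary point in $B(\bar x,\bar\delta)$, and this point lies in $B(\bar x,\delta)$.*

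THEOREM 2.2 (see [9, Lemma 3.17, Theorems 3.19 and 4.6]). *Let $\Theta$ be osc and let $\bar x$ be strongly stable for $\bar P$. Then there are a closed ball $V$ centered at $\bar x$ and $\varepsilon>0$ such that the following hold whenever $\|P-\bar P\|_2^V<\varepsilon$.*

(i) *$P$ has exactly one Fritz John point $\hat x(P)$ in $V$, and it depends continuously on $P$.*

(ii) *If GMFCQ fails at $x=\hat x(P)$, then $DF(x)u\notin\Theta(F(x))^\perp$ for all $u\neq0$.*

We use the following facts about semialgebraic sets [2, Chapter 9]. They are locally contractible, and compact pairs can be triangulated. A smooth semialgebraic function has finitely many critical values. If all fibers of a continuous semialgebraic mapping $X\to Y$ between compact semialgebraic sets have Euler characteristic $\chi_0$, then Hardt's triviality theorem gives

$$\chi(X)=\chi_0\,\chi(Y).\tag{2.1}$$

Let $X\subset\mathbb R^m$ be closed and semialgebraic, let $y\in X$, and let $g$ be a polynomial. Put

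$$A_r=\{z\in X\cap B(y,r)\mid g(z)\le g(y)\},\qquad L_r=\{z\in A_r\mid g(z)<g(y)\}.\tag{2.2}$$

By the local conic structure theorem, for small $r>r'>0$ the set $A_r$ is contractible and the inclusion $L_{r'}\subset L_r$ is a homotopy equivalence. We call $L(X,g,y)=L_r$, for small $r$, the *lower link* of $g$ at $y$.

Fix a Whitney stratification of $X$ by finitely many smooth semialgebraic manifolds. Let $T_y$ denote the tangent space at $y$ of the stratum containing $y$.

DEFINITION 2.3. *A pair $(y,\theta)\in X\times\mathbb R^m$ is conormal if $\theta\in T_y^\perp$. It is nondegenerate if, in addition, $\theta$ is not orthogonal to any limit at $y$ of tangent spaces of another stratum. Its normal link is*

$$L(y,\theta)=L\big(X\cap(y+T_y^\perp),\langle\theta,\cdot\rangle,y\big).$$

*A point $y$ is critical for $g$ if $(y,\nabla g(y))$ is conormal. It is a Morse point if this pair is nondegenerate and the restriction of $g$ to the stratum has a nonsingular Hessian at $y$. Its index is the number of negative eigenvalues of this Hessian.*

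By Whitney's condition (a), the set of conormal pairs is closed. Up to homotopy, $L(y,\theta)$ is the lower halflink of [7].

THEOREM 2.4 (see [7, Part I, Chapters 1–3 and 7]).

(i) *The nondegenerate pairs form a semialgebraic manifold of dimension $m$. The homotopy type of $L(y,\theta)$ is constant on each of its connected components.*

(ii) *If $y$ is a Morse point of index $0$ of a polynomial $g$, then $L(X,g,y)\simeq L(y,\nabla g(y))$.*

(iii) *Let $g$ be a polynomial, $a<b$, and let $Z$ be a compact, relatively open subset of $X\cap\{g\le b\}$. Assume that the critical points in $Z\cap\{g\ge a\}$ are Morse points with distinct values in $(a,b)$. Then, up to homotopy, $Z$ arises from $Z\cap\{g\le a\}$ by attaching one pair*

$$(D^\lambda,\operatorname{bd}D^\lambda)\times(\operatorname{cone}L,L)$$

*for each of these points, where $D^\lambda$ is a disk whose dimension is the index and $L$ is the normal link. In particular, each point changes $\chi$ by $(-1)^\lambda(1-\chi(L))$. If all these links are contractible, then $Z\cap\{g\le a\}$ is a strong deformation retract of $Z$.*

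(iv) *If $X$ is compact, then the smooth functions whose critical points are Morse points with distinct values form an open and dense set in the $\mathcal C^\infty$-topology.*

We close this section with three results from geometric topology.

THEOREM 2.5. *Let $\pi:X\to Y$ be a proper continuous surjection between metric spaces whose fibers are homeomorphic to compact contractible polyhedra.*

(i) (See [19].) *If $X$ and $Y$ are locally compact semialgebraic sets, then $\pi$ is a homotopy equivalence.*

(ii) (See [25].) *If $X$ and $Y$ are topological manifolds without boundary of the same dimension $d\ge5$, and $\varepsilon:X\to(0,\infty)$ is continuous, then there is a homeomorphism $\pi':X\to Y$ with $\operatorname{dist}(\pi'(x),\pi(x))<\varepsilon(x)$ for all $x$.*

THEOREM 2.6 (see [21] and the double suspension theorem [3]). *There is a compact contractible piecewise linear $4$-manifold $W$ whose boundary $\partial W$ is not simply connected. The open cone over $\partial W$ is not a manifold at its vertex, but its product with $\mathbb R$ is a topological manifold.*

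## 3. Homotopical stability and constraint qualifications

In this section $C$ is an arbitrary nonempty closed set.

DEFINITION 3.1. *A vector $\theta\in\mathbb R^m$ is regular at $y\in C$ if there are $\sigma,\delta>0$ and a continuous mapping $H:(C\cap B(y,\delta))\times[0,\delta]\to C$ such that*

$$\|H(z,t)-z\|\le t,\qquad\langle\theta,H(z,t)-z\rangle\le-\sigma t\tag{3.1}$$

*for all $(z,t)$. The set of vectors that are not regular at $y$ is denoted by $\Theta_C(y)$. For $y\notin C$ we put $\Theta_C(y)=\emptyset$.*

Unless another mapping is named, GMFCQ and the concepts in Definition 2.1 refer from now on to $\Theta_C$.

LEMMA 3.2.

(i) *$\Theta_C$ is an osc cone-valued mapping with domain $C$.*

(ii) *$-N_C(y)\subset\Theta_C(y)$, with equality if $C$ is convex.*

(iii) *$\Theta_{C\times C'}(y,y')\subset\Theta_C(y)\times\Theta_{C'}(y')$ for every closed set $C'$. Moreover, $\Theta_{C\times\mathbb R_+}(y,0)=\Theta_C(y)\times\mathbb R_+$.*

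*Proof.* (i) The zero vector is never regular, and positive multiples of regular vectors are regular. If $H$ satisfies (3.1) for $(y,\theta)$, then it does so, with smaller constants, for all nearby pairs.

(ii) If $-\theta$ is a Fréchet normal at $y$, then (3.1) fails at $z=y$ for small $t$. Together with (i), this gives the inclusion. If $C$ is convex and $-\theta\notin N_C(y)$, choose $c\in C$ with $\langle\theta,c-y\rangle<0$ and put $H(z,t)=z+t(c-z)/\|c-z\|$.

(iii) A deformation of one factor induces a deformation of the product, which gives the inclusion. Let $\theta_0\ge0$ and let $(H_1,H_2)$ show that $(\theta,\theta_0)$ is regular at $(y,0)$. Since $H_2\ge0$, the mapping $(z,t)\mapsto H_1((z,0),t)$ shows that $\theta$ is regular at $y$. □

DEFINITION 3.3. *The feasible set $M[\bar F]$ is homotopically stable at $\bar x\in M[\bar F]$ if there are a compact neighborhood $V$ of $\bar x$, a number $\delta>0$, and a mapping $\Pi$ with the following properties. It is defined for all triples $(x,F,F')$ with*

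$$x\in M[F],\qquad\|x-\bar x\|<\delta,\qquad\|F-\bar F\|_1^V<\delta,\qquad\|F'-\bar F\|_1^V<\delta,$$

*it is jointly continuous when $F$ and $F'$ are measured in $\|\cdot\|_1^V$, and*

$$\Pi(x,F,F')\in M[F']\cap V,\qquad\Pi(x,F,F)=x.$$

This is a local form of the lifting property that defines a Hurewicz fibration. It holds, in particular, if the family of feasible sets is topologically trivial near $(\bar x,\bar F)$.

The first of the next two lemmas is a continuous version of the Lyusternik–Graves iteration.

LEMMA 3.4. *Let $V$ be compact, and let GMFCQ hold at each point of a compact set $K\subset M[\bar F]\cap\operatorname{int}V$. Then there are $\delta,\kappa>0$ and a mapping $\Pi$ as in Definition 3.3, with $\operatorname{dist}(x,K)<\delta$ in place of $\|x-\bar x\|<\delta$, such that*

$$\|\Pi(x,F,F')-x\|\le\kappa\,\|F'(x)-F(x)\|.\tag{3.2}$$

*Proof.* Let $E=\mathbb R^n\times C$ and $\Gamma=\{(x,\bar F(x))\mid x\in K\}$. Let $\Gamma_\varepsilon$ be the set of points of $E$ at distance at most $\varepsilon$ from $\Gamma$, and let $\mathbb S$ be the unit sphere of $\mathbb R^m$. For $p=(x,y)\in E$ put

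$$r_F(p)=F(x)-y,\qquad A(p)=[\,D\bar F(x),\,-I\,].$$

*Step* 1. Let $p\in\Gamma$ and $\eta\in\mathbb S$. Then $A(p)^t\eta\notin\Theta_E(p)$, since otherwise Lemma 3.2 would give $\eta^tD\bar F(x)=0$ and $-\eta\in\Theta_C(\bar F(x))$.

By compactness, there are $\sigma,\varepsilon>0$, relatively open sets $O_1,\dots,O_k$ covering $\Gamma_\varepsilon\times\mathbb S$, and local deformations $H_i$ of $E$ with the following property. If $(p,\eta)\in O_i$, $p'\in E\cap B(p,\varepsilon)$, and $0\le t\le\varepsilon$, then $H_i(p',t)$ is defined and

$$\|H_i(p',t)-p'\|\le t,\qquad\langle\eta,A(p)(H_i(p',t)-p')\rangle\le-\sigma t.$$

Let $(\xi_i)$ be a partition of unity subordinate to $(O_i)$. Put $p_0=p$ and $p_i=H_i(p_{i-1},t\,\xi_i(p,\eta))$, where $p_i=p_{i-1}$ if $\xi_i(p,\eta)=0$. Then $H(p,\eta,t)=p_k$ is continuous on $\Gamma_\varepsilon\times\mathbb S\times[0,\varepsilon]$, and summation gives

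$$\|H(p,\eta,t)-p\|\le t,\qquad\langle\eta,A(p)(H(p,\eta,t)-p)\rangle\le-\sigma t.\tag{3.3}$$

*Step* 2. After decreasing $\varepsilon$, there is $\gamma\ge\sigma$ such that

$$\|r_F(p')-r_F(p)-A(p)(p'-p)\|\le\tfrac\sigma2\|p'-p\|,\qquad\|r_F(p')-r_F(p)\|\le\gamma\|p'-p\|$$

whenever $\|F-\bar F\|_1^V\le\varepsilon$, $p\in\Gamma_\varepsilon$, and $\|p'-p\|\le\varepsilon$. Put $\tau=\sigma/(2\gamma^2)$. With $r=r_F(p)$, define

$$T_F(p)=H(p,r/\|r\|,\tau\|r\|)\quad\text{if }0<\tau\|r\|\le\varepsilon,\qquad T_F(p)=p\quad\text{if }r=0.$$

This mapping satisfies $\|T_F(p)-p\|\le\tau\|r\|$ and is continuous in $(p,F)$. By (3.3),

$$\|r_F(T_F(p))\|^2\le(1-\sigma\tau+\gamma^2\tau^2)\|r\|^2=\mu^2\|r\|^2,\qquad\mu=(1-\sigma\tau/2)^{1/2}<1.$$

Put $\kappa=\tau/(1-\mu)$. Let $p\in\Gamma_{\varepsilon/2}$ and $\kappa\|r_F(p)\|\le\varepsilon/2$. Then the iterates $T_F^j(p)$ stay in $\Gamma_\varepsilon$ and converge uniformly in $(p,F)$. Their limit $T_F^\infty(p)\in E$ is therefore continuous. It is a zero of $r_F$ and lies within $\kappa\|r_F(p)\|$ of $p$. For small $\delta$, let $\Pi(x,F,F')$ be the first component of $T_{F'}^\infty(x,F(x))$. □

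For the converse we have to produce a linear rate from a mapping $\Pi$ that is merely continuous. We do so by flattening a bump of width $t$ and height $\sigma t$ in many small steps.

LEMMA 3.5. *Let $M[\bar F]$ be homotopically stable at $\bar x$, and let $\eta$ be a unit vector with $\eta^tD\bar F(\bar x)=0$. Then $\eta$ is regular at $\bar y=\bar F(\bar x)$.*

*Proof.* Let $V$ and $\Pi$ be as in Definition 3.3, and let $U$ be the open neighborhood of $\bar F$ appearing there. Let $\zeta$ be a smooth function with compact support that equals $1$ near $0$. As $r\to0$, the mapping

$$F^0(x)=\bar F(x)-\zeta\big((x-\bar x)/r\big)\,\langle\eta,\bar F(x)-\bar y\rangle\,\eta$$

tends to $\bar F$ in $\|\cdot\|_1^V$. Fix $r$ with $F^0\in U$. Then $F^0(\bar x)=\bar y$, and $\langle\eta,F^0-\bar y\rangle=0$ on a neighborhood $V^0$ of $\bar x$.

Write $w^\perp=w-\langle\eta,w\rangle\eta$. Choose smooth functions $\beta,\xi:\mathbb R^m\to[0,1]$ that depend only on $w^\perp$, such that $\beta(0)=1$ and

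$$\beta(w)=0\ \text{ if }\|w^\perp\|\ge1,\qquad\xi(w)=1\ \text{ if }\|w^\perp\|\le2,\qquad\xi(w)=0\ \text{ if }\|w^\perp\|\ge3.$$

*Step* 1. Let $\sigma,\varepsilon\in(0,\frac12]$, and consider parameters

$$y\in C\cap B(\bar y,\varepsilon),\qquad0<t\le\varepsilon,\qquad z\in C\cap B(y,5t),\qquad s,\tau\in[0,\sigma t].$$

Put $G=F^0+z-\bar y$ and

$$\varphi_s(w)=\langle\eta,w-y\rangle-s\,\beta\Big(\frac{w-y}t\Big),$$

$$F_\tau(x)=G(x)+\Big[s\,\beta\Big(\frac{G(x)-y}t\Big)-s\,\beta\Big(\frac{z-y}t\Big)-\tau\Big]\eta.$$

Since $s/t\le\sigma$, we have $\|F_\tau-F^0\|_1^V=O(\sigma+\varepsilon)$ uniformly in the parameters. Fix $\sigma$ and $\varepsilon$ so small that $F_\tau\in U$ always holds. Note that $F_0(\bar x)=z\in C$, and that $\varphi_s(F_\tau(x))=\varphi_s(z)-\tau$ for $x\in V^0$.

The point

$$h(y,t,s,z,\tau)=F_\tau\big(\Pi(\bar x,F_0,F_\tau)\big)\in C$$

depends continuously on the parameters and equals $z$ for $\tau=0$. When $t$ stays in a compact subset of $(0,\varepsilon]$, the parameters range over a compact set. Hence there is a continuous function $\bar\tau:(0,\varepsilon]\to(0,\infty)$ such that $\tau\le\bar\tau(t)$ implies $\Pi(\bar x,F_0,F_\tau)\in V^0$ and

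$$\|h-z\|\le t,\qquad\varphi_s(h)=\varphi_s(z)-\tau.\tag{3.4}$$

*Step* 2. Given $(y,t)$, put $s_j=\max\{\sigma t-j\bar\tau(t),0\}$, $z_0=y$, and

$$z_{j+1}=h\Big(y,t,s_j,z_j,\ (s_j-s_{j+1})\,\xi\Big(\frac{z_j-y}t\Big)\Big).$$

As long as $z_j\in B(y,5t)$, this is well defined, and (3.4) gives

$$\varphi_{s_{j+1}}(z_{j+1})-\varphi_{s_j}(z_j)=(s_j-s_{j+1})\Big[\beta\Big(\frac{z_{j+1}-y}t\Big)-\xi\Big(\frac{z_j-y}t\Big)\Big].$$

The bracket lies in $[-1,0]$. Indeed, if its first term is positive, then $\|(z_j-y)^\perp\|\le2t$, so the value of $\xi$ is $1$. Since $\varphi_{s_0}(z_0)=-\sigma t$, we obtain

$$-2\sigma t\le\varphi_{s_j}(z_j)\le-\sigma t,\tag{3.5}$$

and hence $|\langle\eta,z_j-y\rangle|\le t$. Each step has length at most $t$, and the point does not move once $\|(z_j-y)^\perp\|\ge3t$. Thus $\|(z_j-y)^\perp\|\le4t$. By induction, all $z_j$ lie in $B(y,5t)$.

The sequence is constant as soon as $s_j=0$, which happens after a number of steps that is locally bounded in $t>0$. Its final value $z(y,t)$ is therefore continuous. By (3.5),

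$$\|z(y,t)-y\|\le5t,\qquad\langle\eta,z(y,t)-y\rangle\le-\sigma t.$$

Consequently, $H(y,t)=z(y,t/5)$, extended by $H(y,0)=y$, is continuous and satisfies (3.1) with the constant $\sigma/5$. □

THEOREM 3.6. *Let $C$ be closed and $\bar x\in M[\bar F]$. The following conditions are equivalent.*

(i) *GMFCQ with respect to $\Theta_C$ holds at $\bar x$ for $\bar F$.*

(ii) *$M[\bar F]$ is homotopically stable at $\bar x$.*

(iii) *$M[\bar F]$ is homotopically stable at $\bar x$ with a mapping $\Pi$ that satisfies (3.2).*

*If another cone-valued mapping $\Theta$ makes* (i) *and* (ii) *equivalent for all $n$, $\bar F$, and $\bar x$, then $\Theta(y)\cup-\Theta(y)$ and $\Theta_C(y)\cup-\Theta_C(y)$ have the same nonzero elements for every $y\in C$.*

*Proof.* Lemma 3.4 with $K=\{\bar x\}$ gives (i) ⇒ (iii). The implication (iii) ⇒ (ii) is trivial, and Lemma 3.5 gives (ii) ⇒ (i).

For the last assertion let $\eta\ne0$, and take an affine $\bar F$ with $\bar F(0)=y$ and $\operatorname{im}D\bar F=\eta^\perp$. Then GMFCQ with respect to $\Theta$ holds at $0$ if and only if neither $\eta$ nor $-\eta$ lies in $\Theta(y)$. The same is true for $\Theta_C$. □

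COROLLARY 3.7. *Let $V$ be compact with $M[\bar F]\cap\operatorname{bd}V=\emptyset$, and let GMFCQ hold at each point of $M[\bar F]\cap V$. Then $M[F]\cap V\simeq M[\bar F]\cap V$ for all $F$ sufficiently close to $\bar F$ in $\|\cdot\|_1^V$. The mappings and homotopies involved move points by at most a constant times $\max_V\|F-\bar F\|$.*

*Proof.* Apply Lemma 3.4 with $K=M[\bar F]\cap V$, and put $F_t=(1-t)\bar F+tF$. If $F$ is close to $\bar F$, then all sets $M[F_t]\cap V$, $0\le t\le1$, lie in the $\delta$-neighborhood of $K$. The mappings $\Pi(\cdot,\bar F,F)$ and $\Pi(\cdot,F,\bar F)$ are homotopy inverses, by means of

$$\Pi\big(\Pi(x,\bar F,F_t),F_t,\bar F\big)\qquad\text{and}\qquad\Pi\big(\Pi(x,F,F_t),F_t,F\big).$$

The estimate follows from (3.2). □

We now bring in the objective function. The lower level set $M_a=\{x\in M[F]\mid f(x)\le a\}$ is the feasible set of the constraint

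$$F^a(x)=(F(x),a-f(x))\in C\times\mathbb R_+,$$

and its homotopical stability is understood with respect to this description.

THEOREM 3.8. *A point $\bar x\in M[F]$ is a Fritz John point with respect to $\Theta_C$ if and only if $M_{f(\bar x)}$ is not homotopically stable at $\bar x$. No other cone-valued mapping with domain $C$ has this property for all problems (1.1).*

*Proof.* By Lemma 3.2 (iii), GMFCQ fails at $\bar x$ for $F^{f(\bar x)}$ exactly when $\bar x$ is a Fritz John point. So the equivalence follows from Theorem 3.6.

If $F$ is the identity and $f=\langle\theta,\cdot\rangle$, then $y\in C$ is a Fritz John point with respect to a mapping $\Theta$ exactly when $\theta\in\Theta(y)$. This proves uniqueness. □

The deformation theorem of Morse theory follows without any linear independence assumption.

COROLLARY 3.9. *Every local minimizer of (1.1) is a Fritz John point. Furthermore, let $a<b$, and let $Z$ be a compact, relatively open subset of $M_b$ that contains no Fritz John point with $f\ge a$. Then the inclusion $Z\cap M_a\subset Z$ is a homotopy equivalence.*

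*Proof.* Near a feasible point that is not a Fritz John point, Theorem 3.8 provides the deformation

$$H(x,t)=\Pi\big(x,F^{f(x)},F^{f(x)-t}\big)\in M[F],\qquad H(x,0)=x,\qquad f(H(x,t))\le f(x)-t,$$

for small $t\ge0$. This proves the first assertion.

Cover $Z\cap\{f\ge a\}$ by finitely many relatively open sets carrying such deformations $H_i$. Choose small continuous functions $\xi_i\ge0$, compactly supported in these sets, whose sum is positive on $Z\cap\{f\ge a\}$. Let $h_t$, $0\le t\le1$, be the composition of the mappings $x\mapsto H_i(x,t\,\xi_i(x))$, each extended by the identity.

Then $h_0$ is the identity and $f\circ h_t\le f$. Hence $h_t$ maps $M_a$ and $M_b$ into themselves. It also maps $Z$ into itself, because $Z$ is open and closed in $M_b$. On the compact set $Z\cap\{f\ge a\}$ we have $f\circ h_1<f$, so some power $h_1^k$ maps $Z$ into $M_a$. The homotopy $h_t^k$ shows that $h_1^k$ is a homotopy inverse of the inclusion. □

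## 4. The cone-valued mapping when the constraint set is semialgebraic

In this section $C$ is closed and semialgebraic, with a fixed Whitney stratification. We call a nondegenerate pair $(y,\theta)$ *essential* if $L(y,\theta)$ is not contractible, and we denote the set of essential pairs by $\Lambda$. It is invariant under multiplication of $\theta$ by positive numbers.

LEMMA 4.1. *If $g$ is a polynomial and $\nabla g(y)$ is regular at $y\in C$, then $L(C,g,y)$ is contractible.*

*Proof.* We use the notation (2.2) with a small $r$. The mapping $H$ in (3.1) satisfies $g(H(z,t))<g(z)$ for $z$ near $y$ and small $t>0$. So, for small $r'$ and $t$, the mapping $H(\cdot,t)$ sends the contractible set $A_{r'}$ into $L_r$. In particular, $L_r\neq\emptyset$. The restriction of $H(\cdot,t)$ to $L_{r'}$ is homotopic in $L_r$ to the inclusion. Thus the homotopy equivalence $L_{r'}\subset L_r$ is homotopic to a constant. □

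LEMMA 4.2. *Let $\|\theta\|=1$ and $0<\varepsilon<1$, and assume that $\Lambda$ does not meet $B(\bar y,\varepsilon)\times B(\theta,\varepsilon)$. Put $k=8/\varepsilon$. If $B(c,2kr)\subset B(\bar y,\varepsilon)$ and $-r\le a'<a''\le0$, then there is a continuous mapping*

$$\Phi:(C\cap B(c,r))\times[0,1]\to C\cap B(c,2kr)$$

*such that $\Phi(z,0)=z$ and $\langle\theta,\Phi(z,1)-c\rangle\le a''$ for all $z$, and $\Phi(z,s)=z$ whenever $\langle\theta,z-c\rangle\le a'$.*

*Proof.* Put $\ell(z)=\langle\theta,z-c\rangle$. Choose $R\in(kr,2kr)$ such that $\operatorname{bd}B(c,R)$ is transversal to all strata. The compact set $X=C\cap B(c,R)$ is then Whitney stratified by the intersections of the strata with the open ball and with the sphere. Choose $a\in(a',a'')$ that is not a critical value of $\ell$ on any stratum in the sphere. For $\nu>0$ define

$$\psi(z)=\frac{\ell(z)-a}{\nu+1-\|z-c\|^2/R^2}.$$

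On the sphere we have $\psi=(\ell-a)/\nu$. Hence, for small $\nu$, no critical point of $\psi$ with $|\psi|\le4r$ lies on the sphere. Wherever $|\psi|\le4r$, the gradient $\nabla\psi(z)$ is a positive multiple of

$$\theta+2\psi(z)(z-c)/R^2,$$

and this vector is at distance at most $8r/R<\varepsilon$ from $\theta$. Moreover, $\psi<3r$ on $B(c,r)$.

By Theorem 2.4 (iv), we can approximate $\psi$ in $\mathcal C^1$ on $B(c,R)$ by a polynomial $g$ whose critical points on $X$ are Morse points with distinct values, all different from $0$ and $3r$. For a sufficiently close approximation,

$$X\cap\{\ell\le a'\}\subset X\cap\{g\le0\}\subset\{\ell\le a''\},\qquad C\cap B(c,r)\subset X\cap\{g\le3r\}.$$

In addition, every critical point $z$ with $0\le g(z)\le3r$ lies in the open ball, and $\nabla g(z)$ is a positive multiple of a vector in $B(\theta,\varepsilon)$. The normal links of these points are contractible by assumption. By Theorem 2.4 (iii), there is a strong deformation retraction of $X\cap\{g\le3r\}$ onto $X\cap\{g\le0\}$. Let $\Phi$ be its restriction to $C\cap B(c,r)$. □

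THEOREM 4.3. *If $C$ is closed and semialgebraic, then*

$$\operatorname{gr}\Theta_C=\operatorname{cl}\Lambda.$$

*In particular, $\operatorname{gr}\Theta_C$ is semialgebraic of dimension $m$, and $\Theta_C(y)\subset T_y^\perp$ for all $y\in C$.*

*Proof.* Let $(y,\theta)\in\Lambda$. For large $\rho$, the point $y$ is a Morse point of index $0$ of $\langle\theta,z\rangle+\rho\|z-y\|^2$. Theorem 2.4 (ii) and Lemma 4.1 give $\theta\in\Theta_C(y)$. Since $\Theta_C$ is osc, we get $\operatorname{cl}\Lambda\subset\operatorname{gr}\Theta_C$.

Conversely, let $\bar y\in C$ and $(\bar y,\theta)\notin\operatorname{cl}\Lambda$. The points $y$ that lie in the closure of only one stratum are dense in $C$, and for them $(y,0)\in\Lambda$. Hence $\theta\ne0$, and we may assume that $\|\theta\|=1$ and that Lemma 4.2 applies. We combine the mappings $\Phi$ over all centers and scales.

A Whitney decomposition of the half-space $\mathbb R^m\times(0,\infty)$ provides points $(c_i,t_i)$ and continuous functions $\xi_i$ with values in $[0,1]$ that have the following properties.

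- The supports form a locally finite family, and at each point some $\xi_i$ equals $1$.
- If $(y,t)\in\operatorname{supp}\xi_i$, then $\|y-c_i\|\le t_i$ and $t_i/2\le t\le2t_i$.
- The indices split into finitely many classes $I_1,\dots,I_N$, and within each class the supports are pairwise disjoint.

Put $b_0=0$ and, for $j=1,\dots,N$,

$$\gamma_j=10^{N+1-j},\qquad\rho_j=2b_{j-1}+2\gamma_1,\qquad b_j=2(2k\rho_j+1).$$

For $i\in I_j$ let $\Phi_i$ be given by Lemma 4.2 with

$$c=c_i,\qquad r=\rho_jt_i,\qquad a'=-2\gamma_jt_i,\qquad a''=-\gamma_jt_i.$$

The lemma applies to every $i$ such that $\operatorname{supp}\xi_i$ contains a point $(y,t)$ with $\|y-\bar y\|$ and $t$ below a suitable positive bound.

For such $(y,t)$ with $y\in C$, put $z_0=y$. If $(y,t)\in\operatorname{supp}\xi_i$ for some $i\in I_j$, put $z_j=\Phi_i(z_{j-1},\xi_i(y,t))$; otherwise put $z_j=z_{j-1}$. We claim that $\|z_j-y\|\le b_jt$. Indeed, in the first case the bound for $j-1$ gives $\|z_{j-1}-c_i\|\le(2b_{j-1}+1)t_i\le\rho_jt_i$. So $z_j$ is defined, and $\|z_j-y\|\le(2k\rho_j+1)t_i\le b_jt$. Each $z_j$ is continuous in $(y,t)$.

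Choose $j$ and $i\in I_j$ with $\xi_i(y,t)=1$. Then $\langle\theta,z_j-c_i\rangle\le-\gamma_jt_i$. Let $j'>j$, $i'\in I_{j'}$, and $(y,t)\in\operatorname{supp}\xi_{i'}$. Since $t_{i'}\le4t_i$ and $\|c_i-c_{i'}\|\le5t_i$, we have

$$\langle\theta,z_j-c_{i'}\rangle\le-(\gamma_j-5)t_i\le-8\gamma_{j'}t_i\le-2\gamma_{j'}t_{i'}.$$

Hence no later step moves $z_j$. We conclude that

$$\|z_N-y\|\le b_Nt,\qquad\langle\theta,z_N-y\rangle\le-(\gamma_j-1)t_i\le-t.$$

Thus $H(y,t)=z_N(y,t/b_N)$, extended by $H(y,0)=y$, shows that $\theta$ is regular at $\bar y$.

The remaining assertions follow from Theorem 2.4 (i) and the closedness of the set of conormal pairs. □

Theorem 4.3 allows us to put any failure of GMFCQ in general position. We stratify $E=\mathbb R^n\times C$ by the products of $\mathbb R^n$ with the strata of $C$.

LEMMA 4.4. *Assume that GMFCQ fails at $\bar x$ for $\bar F$, and let $V$ be a compact neighborhood of $\bar x$. Then there are polynomial mappings $F^0$, arbitrarily close to $\bar F$ in $\|\cdot\|_2^V$, and pairs $(y,\eta)\in\Lambda$ with $\|\eta\|=1$ such that the following hold.*

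(i) *$F^0(\bar x)=y$ and $\eta^tDF^0(\bar x)=0$.*

(ii) *At every $x\ne\bar x$, the mapping $F^0$ is transversal to all strata.*

(iii) *For all large $\rho$, the point $(\bar x,y)$ is a Morse point on $E$ of*

$$g(x,z)=\langle\eta,b\rangle+\rho\|b\|^2,\qquad b=b(x,z)=z-F^0(x),\tag{4.1}$$

*with normal link $L(y,\eta)$. Its index is $0$ if $DF^0(\bar x)u\notin T_y$ for all $u\ne0$.*

*Proof.* Take a unit vector $\bar\eta\in\Theta_C(\bar F(\bar x))\cap\ker D\bar F(\bar x)^t$. By Theorem 4.3, choose $(y,\eta)\in\Lambda$ near $(\bar F(\bar x),\bar\eta)$ with $\|\eta\|=1$. Choose a polynomial mapping $\tilde F$ near $\bar F$. For small $\alpha\in\mathbb R$ and $w\in\mathbb R^m$ put

$$F^0(x)=\tilde F(x)+y-\tilde F(\bar x)-\eta\eta^tD\tilde F(\bar x)(x-\bar x)+\alpha\|x-\bar x\|^2\eta+\|x-\bar x\|^4w.$$

Then (i) holds, and $\nabla g(\bar x,y)=(0,\eta)$ is nondegenerate with normal link $L(y,\eta)$.

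The Hessian of $g$ on the stratum has the form

$$Q(u,v)-2\alpha\|u\|^2+2\rho\|v-DF^0(\bar x)u\|^2,\qquad(u,v)\in\mathbb R^n\times T_y,$$

where $Q$ does not depend on $\alpha$, $w$, or $\rho$. Fix $\alpha$ such that the first two terms give a nonsingular form on the subspace $\{v=DF^0(\bar x)u\}$. Then the Hessian is nonsingular for large $\rho$. If this subspace is trivial, the Hessian is positive definite for large $\rho$. This proves (iii). By the parametric transversality theorem, (ii) holds for almost all $w$. □

The next result is a converse of Corollary 3.7 in which no continuity in $F$ is assumed.

THEOREM 4.5. *Let $C$ be closed and semialgebraic, and assume that*

$$\chi(L(y,\theta))\ne1\qquad\text{for all }(y,\theta)\in\Lambda.\tag{4.2}$$

*Let $V$ be compact with $M[\bar F]\cap\operatorname{bd}V=\emptyset$. Then the following conditions are equivalent.*

(i) *GMFCQ holds at each point of $M[\bar F]\cap V$.*

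(ii) *$M[F]\cap V\simeq M[\bar F]\cap V$ for all $F$ sufficiently close to $\bar F$ in $\|\cdot\|_1^V$.*

*Proof.* Corollary 3.7 gives (i) ⇒ (ii). Assume that (ii) holds and that GMFCQ fails at some $\bar x\in M[\bar F]\cap V$. Take $F^0$ from Lemma 4.4 so close to $\bar F$ that, for small $b$, the sets $M[F^0+b]\cap V$ avoid $\operatorname{bd}V$ and have a common Euler characteristic $\chi_0$.

For large $\rho$, the point $(\bar x,y)$ is the only critical point of (4.1) with $g=0$. Indeed, at the other points with $b=0$, Lemma 4.4 (ii) shows that $b$ is a submersion on each stratum. A critical point with $g=0$ and $b\ne0$ is a critical point of $\langle\eta,b\rangle/\|b\|^2$ with value $-\rho$, and this semialgebraic function has finitely many critical values.

Put $Z_v=\{(x,z)\in V\times C\mid g(x,z)\le v\}$. If $\rho$ is large and $|v|$ is small, then $Z_v$ is the preimage under $b$ of a small closed ball near the origin. It is compact and relatively open in $E\cap\{g\le v\}$, and hence semialgebraic. The fibers of $b$ are copies of the sets $M[F^0+b]\cap V$, so (2.1) gives $\chi(Z_v)=\chi_0$. On the other hand, for small $v>0$, Theorem 2.4 (iii) gives

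$$\chi(Z_v)-\chi(Z_{-v})=\pm\big(1-\chi(L(y,\eta))\big)\ne0,$$

a contradiction. □

## 5. Application to strongly stable local minimizers

Strong stability concerns a single point, whereas homotopical stability concerns the whole feasible set near that point. At a local minimizer the former implies the latter. Condition (4.2) is not needed here.

THEOREM 5.1. *Let $C$ be closed and semialgebraic. Let $\bar x$ be a local minimizer of $\bar P=(\bar f,\bar F)$ that is a strongly stable stationary point with respect to $\Theta_C$. Then GMFCQ holds at $\bar x$, and $M[\bar F]$ is homotopically stable at $\bar x$ with the estimate (3.2).*

*Proof.* By Theorem 3.6 it suffices to prove GMFCQ. Assume that it fails, and take $V$ and $\varepsilon$ from Theorem 2.2.

Local minimizers are Fritz John points by Corollary 3.9, so $\bar x$ is a strict local minimizer. Choose a closed ball $B\subset V$ centered at $\bar x$ such that $\bar f>\bar f(\bar x)$ on $M[\bar F]\cap\operatorname{bd}B$. Take $F^0$ and $(y,\eta)$ from Lemma 4.4 and a polynomial $f^0$ such that $P^0=(f^0,F^0)$ satisfies

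$$\|P^0-\bar P\|_2^V<\varepsilon,\qquad f^0>f^0(\bar x)\ \text{ on }M[F^0]\cap\operatorname{bd}B.$$

Since GMFCQ fails at $\bar x$ for $F^0$, we have $\hat x(P^0)=\bar x$. Hence $\bar x$ is the only minimizer of $f^0$ on $M[F^0]\cap B$.

By Theorem 4.3, $T_y\subset\Theta_C(y)^\perp$. So Theorem 2.2 (ii) shows that the index in Lemma 4.4 (iii) is $0$. By Theorem 2.4 (ii), for large $\rho$,

$$L(E,g,(\bar x,y))\simeq L(y,\eta)\quad\text{is not contractible.}\tag{5.1}$$

Represent this lower link by $L_r$ as in (2.2).

For $\gamma,\delta>0$ consider the set

$$N=\{(x,z)\in B\times C\mid f^0(x)\le f^0(\bar x)+\gamma,\ \|b(x,z)\|<\delta\}.$$

It is a neighborhood of $(\bar x,y)$ in $E$ and shrinks to this point as $\gamma,\delta\to0$. Fix $\gamma$ and $\delta$ such that $N\subset B((\bar x,y),r)$ and $N\subset\operatorname{int}B\times C$. The mapping $b$ from $N$ to the open ball of radius $\delta$ is proper, and its fibers are copies of

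$$Z(b)=\{x\in M[F^0+b]\cap B\mid f^0(x)\le f^0(\bar x)+\gamma\}.$$

After decreasing $\delta$, Theorem 2.2 (i) shows that each $Z(b)$ contains exactly one Fritz John point of $(f^0,F^0+b)$. This point must be the only minimizer of $f^0$ on $Z(b)$. By Corollary 3.9, the inclusion of every lower level set above the minimal value into $Z(b)$ is a homotopy equivalence. These lower level sets shrink to a point, and $Z(b)$ is locally contractible. Therefore $Z(b)$ is contractible.

The set $O=\{b\mid\|b\|<\delta,\ \langle\eta,b\rangle+\rho\|b\|^2<0\}$ is nonempty, open, and convex. By Theorem 2.5 (i), its preimage $N\cap\{g<0\}$ is contractible. For small $r'$ we have

$$L_{r'}\subset N\cap\{g<0\}\subset L_r.$$

So the homotopy equivalence $L_{r'}\subset L_r$ factors through a contractible set. This contradicts (5.1). □

*Remark* 5.2. The assumption that $\bar x$ is a local minimizer cannot be dropped. For complementarity constraints, $\Theta_C$ describes C-stationarity (Example 6.2). A strongly stable C-stationary point at which GMFCQ fails is given in [10, section 5]; see also [9, section 3].

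## 6. Application to disjunctive constraints

In this section $C=C_1\cup\dots\cup C_k$ is a finite union of convex polyhedra. For $y\in C$ and $\theta\in\mathbb R^m$ define the simplicial complex

$$\mathcal N(y,\theta)=\Big\{\,I\ne\emptyset\ \Big|\ y\in\bigcap_{i\in I}C_i,\ \text{ and $y$ does not minimize $\langle\theta,\cdot\rangle$ on }\bigcap_{i\in I}C_i\Big\}.$$

COROLLARY 6.1. *The graph of $\Theta_C$ is the closure of the set of pairs $(y,\theta)\in C\times\mathbb R^m$ for which $\mathcal N(y,\theta)$ is not contractible.*

*Proof.* Near $y$, the set $C$ coincides with $y+T$, where $T$ is the union of the tangent cones of those $C_i$ that contain $y$. By radial scaling and the nerve theorem [1],

$$L(C,\langle\theta,\cdot\rangle,y)\simeq T\cap\{\langle\theta,\cdot\rangle=-1\}\simeq\mathcal N(y,\theta).\tag{6.1}$$

Hence Lemmas 4.1 and 3.2 (i) show that the closure in question is contained in $\operatorname{gr}\Theta_C$.

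For the converse, stratify $C$ by the cells of the arrangement of all hyperplanes that define the $C_i$. Then $T+T_y=T$, so for conormal pairs the set (6.1) is homotopy equivalent to $L(y,\theta)$. Now apply Theorem 4.3. □

*Example* 6.2. Let $C$ be a product of finite unions of polyhedra in $\mathbb R$ or $\mathbb R^2$. For the $l$th factor, the set (6.1) is homotopy equivalent to a finite set, say with $k_l\ge0$ points.

The lower link of a product is the join of the lower links. To see this for two cones with linear functions $\ell_1,\ell_2$, cover $\{\ell_1+\ell_2<0\}$ by its open subsets $\{\ell_1<0\}$ and $\{\ell_2<0\}$. Shrinking the other coordinate deforms them onto the two links, and their intersection is the product of the links.

It follows that $1-\chi(\mathcal N(y,\theta))=\prod_l(1-k_l)$, and that $\mathcal N(y,\theta)$ is contractible exactly when some $k_l$ equals $1$. So $\Theta_C$ is the product of the mappings of the factors, and (4.2) holds.

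For the following factors in $\mathbb R^2$, the mapping equals the negative normal cone away from the origin. Counting components gives its value at the origin.

| Constraint | Set | Cone at the origin | Concept |
|---|---|---|---|
| complementarity | $y\ge0,\ y_1y_2=0$ | $\theta_1\theta_2\ge0$ | C-stationarity [13] |
| vanishing | $y_1\ge0,\ y_1y_2\le0$ | $\theta_2=0$ or $\theta\le0$ | T-stationarity [6] |
| switching | $y_1y_2=0$ | $\mathbb R^2$ | W-stationarity [23] |
| orthogonality type | $y_2\ge0,\ y_1y_2=0$ | $\theta_1=0$ or $\theta_2\le0$ | T-stationarity [20] |
| disjunction | $\max\{y_1,y_2\}\ge0$ | $\theta\ge0$ | stationarity in [15] |

Corollary 3.9 and Theorems 4.5 and 5.1 therefore apply to any combination of these constraints with equalities and inequalities.

*Remark* 6.3. Homotopical stability does not imply that nearby feasible sets are homeomorphic. For the vanishing constraint and $F(x)=(x,x)$, the feasible set is $\{0\}$, and GMFCQ holds by the table. The perturbation $(x,x-\varepsilon)$ has the feasible set $[0,\varepsilon]$.

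For each fixed $C$, Theorem 4.3 makes GMFCQ a semialgebraic condition on $F(\bar x)$ and $DF(\bar x)$. This condition cannot, however, be derived from $C$ by a general algorithm.

COROLLARY 6.4. *No algorithm decides, given rational polyhedra $C_1,\dots,C_k$ and a rational linear mapping $F$ with $0\in M[F]$, whether $M[F]$ is homotopically stable at $0$.*

*Proof.* Let $\mathcal K$ be a finite simplicial complex whose vertices are the unit vectors of $\mathbb R^m$, and let $e=(1,\dots,1)^t$. Let $C$ consist of the cones generated by the simplices of $\mathcal K$ and of the ray through $-e$. Let $F$ have the image $e^\perp$.

Vectors near $\pm e$ are regular at every $y\in C\setminus\{0\}$, as one sees by moving along rays. At $y=0$, the set (6.1) is a point for $\theta$ near $e$, and it is homeomorphic to $\mathcal K$ for $\theta$ near $-e$. By Corollary 6.1 and Theorem 3.6, $M[F]$ is homotopically stable at $0$ if and only if $\mathcal K$ is contractible. Contractibility of finite simplicial complexes is undecidable, by a result going back to Novikov; see [26]. □

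Finally, we consider the notion of stability used in [8]. For compact $V$ with $M[\bar F]\subset\operatorname{int}V$, call $M[\bar F]$ *topologically stable* if $M[F]\cap V$ is homeomorphic to $M[\bar F]$ for all $F$ sufficiently close to $\bar F$ in $\|\cdot\|_1^V$.

THEOREM 6.5. *There are a finite union $C$ of polytopes and two quadratic mappings $F^1,F^2$ with compact feasible sets such that the following hold.*

(i) *The set $\{(F^j(x),\ker DF^j(x)^t)\mid x\in M[F^j]\}$ is the same for $j=1$ and $j=2$.*

(ii) *$M[F^2]$ is topologically stable, whereas $M[F^1]$ is not.*

*Consequently, for this $C$ there is no cone-valued mapping $\Theta$ such that, in all dimensions $n$, topological stability of a compact feasible set is equivalent to GMFCQ with respect to $\Theta$ at all of its points.*

*Proof. Step* 1. Let $W$ be as in Theorem 2.6. Attach a copy of $W$ to each end of $\partial W\times[-1,1]$, and triangulate the result without vertices in $\partial W\times(-1,1)$. Realize this complex $\mathcal K$ in $\mathbb R^N$ with the unit vectors as vertices. Let $\ell$ be the linear function that equals $1$ at the vertices of one copy of $W$ and $-1$ at those of the other. Let $\Delta_\pm$ be the convex hulls of these two vertex sets, and let $\Delta$ be the convex hull of $\Delta_+\cup\Delta_-\cup\{0\}$. Put

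$$C_0=\{\lambda z\mid0\le\lambda\le1,\ z\in\mathcal K\}\subset\Delta.$$

The slice $C_0\cap\{\ell=0\}$ is a cone over $\partial W$. For $0<\varepsilon<1$, radial projection maps $C_0\cap\{\ell=\pm\varepsilon\}$ homeomorphically onto $\mathcal K\cap\{\pm\ell\ge\varepsilon\}$, which is homeomorphic to $W$.

Let $G$ be a linear isometry of $\mathbb R^{N-1}$ onto $\{\ell=0\}$. Define

$$C=C_0\times\{0\},\qquad F^j(x,w)=(G(x),\|w\|^2-1),\qquad(x,w)\in\mathbb R^{N-1}\times\mathbb R^j,$$

and let $V$ be the product of the balls of radius $2$ about the origins. At every feasible point, $\ker(DF^j)^t$ is spanned by $(\nabla\ell,0)$. This gives (i).

The set $M[F^1]$ consists of two cones over $\partial W$ and is not a manifold. A small translation of $G$ along $\nabla\ell$ turns it into two copies of $W$. So it is not topologically stable.

*Step* 2. Let $\mathbb T$ be the unit circle. Then $M[F^2]$ is homeomorphic to $Y=(C_0\cap\{\ell=0\})\times\mathbb T$. Let $F$ be close to $F^2$ in $\|\cdot\|_1^V$. In $V$, the zero set of its last component consists of the points $(x,r(x,\omega)\omega)$ with $\omega\in\mathbb T$, where $r$ is $\mathcal C^1$-close to $1$. For fixed $\omega$, the remaining components define an embedding that is $\mathcal C^1$-close to $G$. Its image meets $\Delta$ in the zero set of a function $h_\omega$ that is $\mathcal C^1$-close to $\ell$ and depends continuously on $\omega$. Hence $M[F]\cap V$ is homeomorphic to

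$$X=\{(z,\omega)\in C_0\times\mathbb T\mid h_\omega(z)=0\}.$$

It remains to show that $X$ is homeomorphic to $Y$.

Let $p\in\Delta_+$ and $q\in\Delta_-$. On the triangle $\{\alpha p+\beta q\mid\alpha,\beta\ge0,\ \alpha+\beta\le1\}$, the function $h_\omega$ is strictly increasing in $\alpha$ and strictly decreasing in $\beta$, and $h_\omega(p)>0>h_\omega(q)$. So its zero set is an arc that meets each segment $\alpha+\beta=\lambda$, $\lambda_0\le\lambda\le1$, exactly once, where $\lambda_0=\lambda_0(p,q,\omega)<1$ is continuous. The arc starts in the open edge $(0,p)$, at $0$, or in the open edge $(0,q)$, according as $h_\omega(0)$ is negative, zero, or positive. All of its other points have $\alpha,\beta>0$.

For $u\in[0,1]$ let $z(p,q,u,\omega)$ be the point of the arc with $\lambda=\lambda_0+u(1-\lambda_0)$. This is a continuous parametrization of the zeros of $h_\omega$ in $\Delta$. For $u>0$, the point $z$ determines $(p,q,u)$, and it belongs to $C_0$ exactly when $(p+q)/2$ does. Therefore

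$$\pi\big(z(p,q,u,\omega),\omega\big)=\big(u(p+q)/2,\ \omega\big)$$

defines a surjection $\pi:X\to Y$, which is continuous by compactness. Its fiber over $(0,\omega)$ is homeomorphic to $\mathcal K\cap\Delta_\pm\cong W$ if $h_\omega(0)\ne0$. All other fibers are single points.

*Step* 3. Let $A\subset Y$ be the closed set consisting of the points with $u=1$ and the points $(0,\omega)$ with $h_\omega(0)=0$. By Theorem 2.6, $Y\setminus A$ is a $5$-manifold without boundary.

The same holds for $X\setminus\pi^{-1}(A)$. Where $0<u<1$, the mapping $\pi$ is a local homeomorphism. Next, the identifications made by the parametrization, and the faces of $\Delta$ that its points lie in, depend only on the sign of $h_\omega(0)$. Over an arc of $\mathbb T$ on which $h_\omega(0)\neq0$, we may therefore compare with the affine function $\ell\mp\frac12$. This identifies the part of $X$ over that arc with the product of the arc and $C_0\cap\{\ell=\pm\frac12\}\cong W$, where $u=1$ corresponds to $\partial W$.

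By Theorem 2.5 (ii), there is a homeomorphism $\pi':X\setminus\pi^{-1}(A)\to Y\setminus A$ with

$$\|\pi'(\zeta)-\pi(\zeta)\|<\operatorname{dist}(\pi(\zeta),A)\qquad\text{for all }\zeta.$$

Extend $\pi'$ by $\pi$ on $\pi^{-1}(A)$, where $\pi$ is injective. The result is a continuous bijection between the compact sets $X$ and $Y$, and hence a homeomorphism. This proves (ii).

By (i), for any $\Theta$, GMFCQ holds on all of $M[F^1]$ if and only if it holds on all of $M[F^2]$. This gives the last assertion. □
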